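# Asymptotically Efficient Random Direction Newton Algorithms: The Exact Cost of Zeroth-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the constant, the smallest asymptotic error with which the minimizer of an infinitely differentiable objective can be located from $n$ noisy function measurements. Let the $j$th derivatives be bounded by a log-convex sequence $M_j$, in an arbitrary norm. Under Gaussian noise, the local minimax mean squared error is $(1+o(1))\,\sigma^2\Phi\,\omega_n^2/n$. Here $\omega_n=\inf_j(M_j\sqrt n)^{1/j}$, and $\Phi$ is the value of an optimal design problem determined by the norm and the Hessian. The lower bound holds for every sequential algorithm. It is attained by a random direction Newton algorithm whose order grows with $n$ and whose perturbation distribution is computed from a Hessian estimate. In particular, the $n^{-1/2}$ rate of gradient-based methods is attainable exactly for classes of exponential type. For a finite order of smoothness, we place the minimax constant between two numbers that tend to one as the order grows, uniformly in the dimension.

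*Keywords:* Zeroth-order optimization, stochastic approximation, random directions, Newton algorithms, asymptotic efficiency, optimal design.

## 1 Introduction

In simulation optimization and many other applications, an objective $F:\mathbb R^d\to\mathbb R$ can be observed only through noisy values. An algorithm chooses points $x_1,\dots,x_n$ sequentially, possibly at random, and receives

$$y_i=F(x_i)+\xi_i. \tag{1}$$

It then reports an estimate $\hat\theta_n$ of the minimizer $\theta^*$. We write $H=\nabla^2F(\theta^*)$.

When unbiased gradients are available, the Robbins–Monro method [1] has a complete asymptotic theory. The error is of order $n^{-1/2}$, there is a smallest limiting covariance, and Newton steps or averaging attain it [2].

With function values alone, the gradient must be estimated by differences. These may be taken along coordinates (FDSA) [3], random sign vectors (SPSA) [4], or other random directions (RDSA) [5]. Differences of higher order reduce the bias [6]. Pachal, Bhatnagar and Prashanth [7] derived one-sided and balanced estimators of every order $k$ from series expansions of the differentiation operator. Pachal, Prashanth, Bhatnagar and Achar [8] extended the one-sided family to Hessians and Newton algorithms. They emphasized that their exponents approach those for unbiased derivatives as $k$ grows.

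The variance of these estimators also depends on $k$, so the exponents do not tell us what happens in this limit. Can the gap to gradient-based methods be closed? If not, how large is it? Which order, perturbation size and perturbation distribution are best?

We answer these questions with an efficiency bound for (1) and an algorithm that attains it. For example, suppose the $j$th derivatives of $F$ are bounded by $Cj!/R^j$ in the Euclidean norm, and the noise is $N(0,\sigma^2)$. The local minimax mean squared error is then

$$(1+o(1))\;\frac{\sigma^2(\operatorname{tr}H^{-1})^2}{4R^2}\cdot\frac{\log^2n}{n}. \tag{2}$$

Our contributions are as follows.

1. **An exact efficiency bound.** We find the local minimax error for every log-convex sequence of derivative bounds, every norm, every dimension and every nondegenerate Hessian (Theorems 1 and 2). Convexity of $F$ is not required.
2. **An efficient Newton algorithm.** Balanced estimators attain the bound when their truncation order is much larger than the order of the derivative that controls the bias. On analytic classes, the one-sided gradient estimators used in [8] miss even the rate, however they are tuned (Proposition 1).
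3. **The gap to unbiased gradients.** The rate $n^{-1/2}$ is attainable if and only if the derivative bounds grow at most geometrically (Corollary 1).
4. **Optimal perturbations.** Every attainable error covariance is matched by a random direction Newton algorithm. FDSA, RDSA and SPSA perturbations arise as the optimal choices for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms.
5. **Finite smoothness and bounded domains.** For smoothness of finite order $\beta$, we determine the minimax constant within a factor $1+O(\log\beta/\beta)$, uniformly in $d$ (Theorem 3). We also find the exact constant for analytic objectives measured only inside a box (Theorem 4).

**Related work.** For finite smoothness, the optimal exponent is due to Chen [9] and to Polyak and Tsybakov [10]. The upper bound of Akhavan et al. [11] was recently matched in its dependence on $d$ [12, 13]. The latter bounds are non-asymptotic, but they leave constants depending on $\beta$ undetermined. Bach and Perchet [14] gave upper bounds showing that infinite differentiability recovers the exponent of gradient-based methods.

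Yu et al. [15] obtained the functional $(\operatorname{tr}H^{-1/2})^2$ for quadratics measured on a ball. Hong, Lee and Yu [16] found Hessian-dependent rates, up to constants, for Lipschitz Hessians. Nodes and perturbation distributions were optimized within fixed families of algorithms in [17, 18]. Exact constants for estimating very smooth functions from passive observations appear in [19, 20]. To our knowledge, no exact local minimax constant was known for the sequential problem (1) over a nonparametric class in a fixed dimension.

Several of our tools are classical. In one dimension, Riesz's interpolation formula is dual to Bernstein's inequality [21]. Duality of this kind underlies Stechkin's problem [22], and Theis [23] used it for noisy differentiation of band-limited functions. Radial extremal functions occur in multivariate Bernstein inequalities [24]. We also use the equivalence theorem of optimal design [25] and the van Trees argument [26]. The main new step is to compose the field $x\sin|x|/|x|$ with the dual solution of the design problem. This gives a single $d$-parameter family that is asymptotically as hard as the whole class.

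**Organization.** Section 2 presents the estimators and their error bounds. Section 3 gives the Newton algorithm, and Section 4 gives the lower bound and its consequences. The proofs are in Section 5. Section 6 works out the Rastrigin example, and Section 7 concludes.

## 2 Generalized RDSA-based estimation of growing order

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is an arbitrary fixed norm on $\mathbb R^d$. We write $\partial_u^jF(\theta)$ for the $j$th derivative of $t\mapsto F(\theta+tu)$ at zero. Limits are taken as $n\to\infty$, with the dimension and the function class fixed.

**Assumption 1.** The objective is infinitely differentiable, and
$$|\partial_u^jF(\theta)|\le M_j\|u\|^j\qquad\text{for all }\theta,u\in\mathbb R^d,\ j\ge3,$$
where $(M_j)_{j\ge3}$ is a given positive log-convex sequence.

**Assumption 2.** The $\xi_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.

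### 2.1 The effective bandwidth

Define
$$\omega(x)=\inf_{j\ge3}(M_jx)^{1/j},\qquad \omega_n=\omega(\sqrt n).$$
Thus $\omega_n$ is the highest frequency that Assumption 1 permits for a sinusoid of amplitude $n^{-1/2}$.

If $M_j=C\tau^j$, then $\omega_n\to\tau$. For the analytic ($s=1$) and Gevrey ($s>1$) bounds $M_j=C(j!)^s/R^j$, Stirling's formula gives
$$\omega_n\sim\frac1R\Big(\frac{\log n}{2s}\Big)^s. \tag{3}$$

**Lemma 1.** Let $j_n$ minimize $(M_j\sqrt n)^{1/j}$ over $3\le j\le\log^2n$. Then:

(i) $\omega(1)>0$. As $x\to\infty$, $\omega(x)=x^{o(1)}$ and $\omega(x)\uparrow\lim_jM_j^{1/j}\in(0,\infty]$.

(ii) $\omega(cx)/\omega(x)\to1$ as $x\to\infty$, for every $c>0$.

(iii) $j_n\to\infty$ and $(M_{j_n}\sqrt n)^{1/j_n}\sim\omega_n$.

*Proof.* See Section 5.1.

### 2.2 The balanced difference operator

Let $\mathcal Bg(t)=[g(t+\delta)-g(t-\delta)]/2$, and write $\arcsin x=\sum_{i\ge0}a_ix^{2i+1}$. The balanced operator of [7], truncated after $k$ terms, is
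$$\mathcal D^kg(0)=\frac1\delta\sum_{i=0}^{k-1}(-1)^ia_i\,\mathcal B^{2i+1}g(0)=\sum_lc_l\,g(t_l). \tag{4}$$
Its $2k$ nodes are $t_l=l\delta$, with $l$ odd and $|l|<2k$. The case $k=1$ is the central difference, and
$$\mathcal D^2g(0)=\frac{27[g(\delta)-g(-\delta)]-[g(3\delta)-g(-3\delta)]}{48\delta}.$$

**Lemma 2 (Bias lemma).** Let $j\ge3$ and $k\ge2j$. Put $b=\pi/(2\delta)$ and $C_{j,k}=3\sqrt k\,e^{j^2/(2k)}$. Then
$$\bar c:=\sum_l|c_l|=\frac1\delta\sum_{i<k}a_i\le b,$$
and $\bar c/b\to1$ as $k\to\infty$. For $\varphi\in C^{j-1}$ and $g\in C^j$,
$$\Big|\sum_lc_lt_l\varphi(t_l)-\varphi(0)\Big|\le C_{j,k}\,b^{1-j}\sup|\varphi^{(j-1)}|, \tag{5}$$
$$|\mathcal D^kg(0)-g'(0)|\le C_{j,k}\,b^{1-j}\sup|g^{(j)}|, \tag{6}$$
where the suprema are over $[-2k\delta,2k\delta]$.

*Proof.* See Section 5.2.

The usual analysis takes $j=2k+1$ and finds a bias of order $\delta^{j-1}$. By taking $k$ much larger than $j$, we obtain $(2\delta/\pi)^{j-1}e^{o(j)}$ instead. This gain of $2/\pi$ per derivative is needed to reach the exact constant.

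### 2.3 Gradient estimation bounds

A *perturbation distribution* $P$ puts probabilities $p_1,\dots,p_r>0$ on vectors $u_1,\dots,u_r$ with $\|u_i\|\le1$. We require $S=\sum_ip_iu_iu_i^\top$ to be nonsingular.

We sample directions and nodes in fixed proportions. Given a budget $N$, take $N_{il}=\lceil Np_i|c_l|/\bar c\rceil$ measurements at $\theta+t_lu_i$, and let $\bar y_{il}$ be their average. The gradient estimate is
$$\widehat\nabla F(\theta)=S^{-1}\sum_ip_iu_i\sum_lc_l\,\bar y_{il}. \tag{7}$$
It uses at most $N+2kr$ measurements.

**Lemma 3.** Let $j\ge3$, $k\ge2j$ and $\zeta=C_{j,k}M_jb^{1-j}$. Under Assumptions 1 and 2, the error $z=\widehat\nabla F(\theta)-\nabla F(\theta)$ satisfies
$$\operatorname{Cov}(z)\preceq\frac{\sigma^2b^2}{N}S^{-1},\qquad(\mathbb Ez)(\mathbb Ez)^\top\preceq\zeta^2S^{-1}.$$

*Proof.* See Section 5.3.

For a total budget $n$, we set
$$j=j_n,\qquad k=\lceil2j\log j\rceil,\qquad b=e^{j/k}(M_j\sqrt n)^{1/j},\qquad\delta=\frac{\pi}{2b}. \tag{8}$$
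Lemma 1 then gives
$$b\sim\omega_n,\qquad\zeta=3\sqrt k\,e^{-j^2/(2k)}\frac b{\sqrt n}=o\Big(\frac b{\sqrt n}\Big). \tag{9}$$
The bias is therefore negligible, at no first-order cost in variance.

The one-sided operator used in [8] is $\delta^{-1}\sum_{i=1}^k(-1)^{i+1}(\tau_\delta-1)^i/i$, where $\tau_\delta$ is the shift by $\delta$. It loses more than any power of $\log n$.

**Proposition 1.** Let $d=1$ and $\|\cdot\|=|\cdot|$. Estimate $F'(0)$ by applying the one-sided operator to sample averages, with any $k$, any $\delta$ and any fixed allocation of $n$ measurements. For all large $n$, the worst-case mean squared error under Assumptions 1 and 2 is at least $n^{-1}e^{2\sqrt{\log n}}$.

*Proof.* See Section 5.4.

### 2.4 Choice of the perturbation distribution

Let $\mathcal S=\operatorname{conv}\{uu^\top:\|u\|\le1\}$. For an invertible matrix $G$, define
$$\Phi(G)=\min_{S\in\mathcal S,\ S\succ0}\operatorname{tr}(GS^{-1}G^\top). \tag{10}$$
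By Carathéodory's theorem, each such $S$ comes from a distribution with at most $d^2+1$ atoms. The next lemma is a case of the equivalence theorem [25].

**Lemma 4.** The minimum in (10) is attained. A feasible $S$ is optimal if and only if $|GS^{-1}u|^2\le\operatorname{tr}(GS^{-1}G^\top)$ whenever $\|u\|\le1$. For an optimal $S$, the matrix $T=\Phi(G)^{-1/2}GS^{-1}$ satisfies
$$|Tu|\le\|u\|\ \text{ for all }u,\qquad\operatorname{tr}(GT^\top)=\Phi(G)^{1/2}. \tag{11}$$

*Proof.* See Section 5.3.

The optimality condition is easily verified in three cases.

- **The $\ell_1$ norm (FDSA).** Choose the coordinate vector $e_i$ with probability proportional to $|Ge_i|$. Then $\Phi(G)=(\sum_i|Ge_i|)^2$.
- **The $\ell_2$ norm (RDSA).** Choose unit vectors with $S$ proportional to $(G^\top G)^{1/2}$. Then $\Phi(G)=\big(\operatorname{tr}[(G^\top G)^{1/2}]\big)^2$.
- **The $\ell_\infty$ norm (SPSA).** If $G^\top G$ is diagonal, choose independent symmetric signs. Then $\Phi(G)=\operatorname{tr}(G^\top G)$.

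## 3 Zeroth-order stochastic Newton algorithm

Fix a compact convex set $\Theta$ with nonempty interior, and constants $0<\mu<L$.

**Assumption 3.** There is a point $\theta^*\in\Theta$ with $\nabla F(\theta^*)=0$ and $\mu I\preceq H\preceq LI$, such that $F(\theta)-F(\theta^*)\ge\frac\mu2|\theta-\theta^*|^2$ on $\Theta$.

Let $\mathcal F$ be the class defined by Assumptions 1 and 3. Its members may have many saddle points and local minima.

The loss is $|A(\hat\theta_n-\theta^*)|^2$, where $A=A(\theta^*,H)$ is a given continuous function with invertible values. The main examples are $A=I$ and $A=(H/2)^{1/2}$.

---

**Algorithm 1: Efficient random direction Newton algorithm**

**Input:** a budget $n$ and the parameters (8). Set $\eta=n^{-1/(2d+14)}$ and $J=4d+28$.

1. *Pilot point.* Let $\tilde F(x)$ denote the median of $\lceil24\log n\rceil$ averages, each of $\lceil\eta^{-7}\rceil$ fresh measurements at $x$. Let $\tilde\theta$ minimize $\tilde F$ over an $\eta$-net of $\Theta$ with $O(\eta^{-d})$ points.

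2. *Hessian estimation.* Form the symmetric matrix with entries
$$\eta^{-2}\big[\tilde F(\tilde\theta+\eta e_p+\eta e_q)-\tilde F(\tilde\theta+\eta e_p)-\tilde F(\tilde\theta+\eta e_q)+\tilde F(\tilde\theta)\big].$$
Clip its eigenvalues to $[\mu,L]$, and call the result $\tilde H$.

3. *Perturbation distribution.* Put $\tilde A=A(\tilde\theta,\tilde H)$. Choose $P$, with at most $d^2+1$ atoms, to be optimal in (10) for $\tilde G=\tilde A\tilde H^{-1}$.

4. *Newton steps.* Let $\Gamma$ be the Euclidean projection onto $\Theta_n=\{\theta\in\Theta:|\theta-\tilde\theta|\le\sqrt\eta\}$. Start at $\theta(0)=\tilde\theta$. For $s=1,\dots,J-1$, use (7) with $N=n/\log n$ and set
$$\theta(s)=\Gamma\big(\theta(s-1)-\tilde H^{-1}\widehat\nabla F(\theta(s-1))\big).$$

**Output:** $\hat\theta_n=\theta(J-1)-\tilde H^{-1}\widehat\nabla F(\theta(J-1))$, using (7) with $N=n(1-J/\log n)$.

---

Steps 1 and 2, together with the rounding in (7), use $O(\sqrt n\log n)$ measurements. The total is therefore at most $n$ for large $n$.

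**Theorem 1 (Attainability).** Suppose Assumptions 1–3 hold.

(a) Uniformly over $F\in\mathcal F$, Algorithm 1 satisfies
$$\mathbb E|A(\hat\theta_n-\theta^*)|^2\le(1+o(1))\,\sigma^2\,\Phi(AH^{-1})\,\frac{\omega_n^2}{n}.$$

(b) Suppose Step 3 is replaced by a fixed perturbation distribution, and put $\Sigma_S=\sigma^2H^{-1}S^{-1}H^{-1}$. Then, uniformly over $\mathcal F$,
$$\frac n{\omega_n^2}\,\mathbb E\big[(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^\top\big]\preceq\Sigma_S+o(1)I.$$
For each $F\in\mathcal F$, the vector $\sqrt n\,(\hat\theta_n-\theta^*)/\omega_n$ converges in distribution to $N(0,\Sigma_S)$.

*Proof.* See Section 5.5.

**Remark 1.** A Hessian estimate of the lowest order is enough, but it is used to choose the perturbations as well as the step. For the Euclidean norm and $A=I$, isotropic perturbations give the constant $d\operatorname{tr}(H^{-2})$. Step 3 gives $(\operatorname{tr}H^{-1})^2$, which can be smaller by a factor arbitrarily close to $d$.

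## 4 Lower bound and asymptotic efficiency

### 4.1 The efficiency bound

Call $F_0\in\mathcal F$ *interior* if its minimizer $\theta_0$ is an interior point of $\Theta$ and it satisfies Assumptions 1 and 3 with constants $(\gamma M_j,\mu',L')$, where $\gamma<1$, $\mu'>\mu$ and $L'<L$. Suitable quadratics are always interior. Write $H_0=\nabla^2F_0(\theta_0)$ and
$$\mathcal F_n(F_0,c)=\{F\in\mathcal F:\sup|F-F_0|\le c/\sqrt n\}.$$

**Theorem 2 (Lower bound).** Suppose the noise has an absolutely continuous density $q$ with Fisher information $\mathcal I=\int(q')^2/q<\infty$. For every interior $F_0$ and every fixed invertible matrix $A$,
$$\lim_{c\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal F_n(F_0,c)}\ \frac n{\omega_n^2}\,\mathbb E|A(\hat\theta_n-\theta^*)|^2\ \ge\ \frac{\Phi(AH_0^{-1})}{\mathcal I}.$$
The infimum is over all sequential randomized algorithms that take $n$ measurements anywhere in $\mathbb R^d$.

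*Proof.* See Section 5.6.

For Gaussian noise, $\mathcal I=\sigma^{-2}$ and the two theorems match. Call a matrix $\Sigma$ *attainable at $F_0$* if some sequence of algorithms satisfies
$$\frac n{\omega_n^2}\,\mathbb E\big[(\hat\theta_n-\theta^*)(\hat\theta_n-\theta^*)^\top\big]\preceq\Sigma+o(1)I$$
uniformly over $\mathcal F_n(F_0,c)$, for every $c$.

**Corollary 1 (Asymptotic efficiency).** Let the noise be $N(0,\sigma^2)$.

(a) Algorithm 1 is locally asymptotically minimax at every interior $F_0$, and
$$\lim_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal F}\ \frac{n\,\mathbb E|A(\hat\theta_n-\theta^*)|^2}{\sigma^2\,\omega_n^2\,\Phi(AH^{-1})}=1.$$

(b) A matrix $\Sigma$ is attainable at an interior $F_0$ if and only if $\Sigma\succeq\sigma^2H_0^{-1}S^{-1}H_0^{-1}$ for some nonsingular $S\in\mathcal S$.

(c) The minimax mean squared error over $\mathcal F$ is $O(1/n)$ if and only if $\sup_jM_j^{1/j}<\infty$.

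*Proof.* See Section 5.7.

Formula (2) follows from part (a) and (3).

**Remark 2.** Suppose $AH^{-1}=I$. Coordinate differences give the constant $d^2$ for each of the three norms in Section 2.4. Under $\ell_1$ or $\ell_2$ bounds, no algorithm improves on this constant. Under $\ell_\infty$ bounds, simultaneous perturbation gains exactly the factor $d$, and no algorithm gains more.

The $\ell_1$ answer also holds if each partial derivative of order $j$ is bounded by $M_j$. That class is contained in the $\ell_1$ class, and the perturbations in Section 5.6 respect its bounds by (17).

**Remark 3 (Optimization error).** Require outputs to lie in $\Theta$. The same constants then hold for the loss $F(\hat\theta_n)-F(\theta^*)$, with $A=(H/2)^{1/2}$. For the Euclidean norm, the local minimax value is asymptotic to $\sigma^2(\operatorname{tr}H^{-1/2})^2\omega_n^2/(2n)$.

For the upper bound, project the output onto $\Theta_n$ in the norm $|\tilde A\,\cdot|$. On the event (13) below, this does not increase the error in that norm, and it places the output within $2\sqrt\eta$ of $\theta^*$. Hence Theorem 1(a) extends to any loss that is bounded on $\Theta$ and uniformly equivalent to the quadratic loss as $\theta\to\theta^*$.

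For the lower bound, replace any output farther than $n^{-1/8}$ from $\theta_0$ by $\theta_0$. For large $n$, quadratic growth shows that this lowers the loss on the family in Section 5.6. After the replacement, the two losses agree up to a factor $1+o(1)$.

### 4.2 Finite order of smoothness

For an integer $\beta\ge3$, let $\mathcal G_\beta$ consist of the $C^\beta$ functions with $|\theta^*|\le1$ such that, everywhere,
$$\mu I\preceq\nabla^2F\preceq LI,\qquad|\partial_u^\beta F|\le M|u|^\beta.$$
This is the type of class studied in [12, 13].

**Theorem 3.** Let the noise be $N(0,\sigma^2)$, and define $K_n$ by
$$\inf_{\hat\theta_n}\ \sup_{F\in\mathcal G_\beta}\mathbb E|\hat\theta_n-\theta^*|^2=K_n\,\frac{M^{2/\beta}}{\mu^2}\Big(\frac{\sigma^2d^2}{n}\Big)^{1-1/\beta}.$$
For every $d\ge1$,
$$\frac{\beta}{\beta+1}(\pi^2\beta)^{-1/\beta}\le\liminf_nK_n\le\limsup_nK_n\le\frac{\beta+1}{\beta}(25\beta^3)^{1/\beta}.$$

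*Proof.* See Section 5.8.

### 4.3 Measurements confined to a box

The estimator (7) measures within $\|\cdot\|$-distance $\pi k/b$ of the iterate. For Gevrey classes with $s>1$, this distance tends to zero, so only a neighbourhood of $\Theta$ is needed. For analytic classes the domain matters.

Let $E_R=\{\cos z:|\operatorname{Im}z|<R\}$ be the Bernstein ellipse. Let $\mathcal A$ consist of the real functions on $[-1,1]^d$ that extend holomorphically to $E_R^d$, are bounded there by $M$, and satisfy Assumption 3 with $\Theta=[-a,a]^d$ for a fixed $a\in(0,1)$. Assume that $\mathcal A$ has an interior member, where the condition involving $\gamma$ now reads $\sup_{E_R^d}|F_0|<M$.

**Theorem 4.** Let the noise be $N(0,\sigma^2)$, and allow measurements only in $[-1,1]^d$. Put $D=\operatorname{diag}\big(\sqrt{1-(\theta_i^*)^2}\big)$, and define $\Phi$ with the $\ell_\infty$ norm. Then
$$\lim_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{F\in\mathcal A}\ \frac{4R^2\,n\,\mathbb E|\hat\theta_n-\theta^*|^2}{\sigma^2\,(\log n)^2\,\Phi(H^{-1}D^{-1})}=1.$$
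The limit is attained by running Algorithm 1, with the projection of Remark 3, in the angles $\arccos\theta_i$.

*Proof.* See Section 5.9.

## 5 Proofs

We use three classical facts.

- *Bernstein's inequality* [21, Chapter 11]. If $g$ is entire of exponential type at most $\lambda$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|g^{(j)}|\le\lambda^j\sup_{\mathbb R}|g|$.
- *Banach's theorem* [27]. A symmetric multilinear form on a Euclidean space has the same norm as its restriction to the diagonal.
- *The Landau–Kolmogorov inequality.* Uniform bounds on $g$ and $g^{(m)}$ on $\mathbb R$ imply uniform bounds on all intermediate derivatives.

Constants denoted by $C$ do not depend on $n$ or on the member of the class.

### 5.1 Proof of Lemma 1

The ratios $M_{j+1}/M_j$ are nondecreasing, so $M_j^{1/j}$ has a limit $\tau\in(0,\infty]$. Hence $\omega(1)>0$ and $\omega(x)\le\tau$. Since $\omega(x)\le(M_jx)^{1/j}$ for every $j$, we have $\omega(x)=x^{o(1)}$.

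Fix $i\ge3$. For large $x$, the term with index $i+1$ is smaller than every term with index at most $i$. The infimum may therefore be restricted to $j>i$. It follows that $j_n>i$ eventually, and that for large $x$,
$$\omega(x)\ge\inf_{j>i}M_j^{1/j},\qquad\Big|\log\frac{\omega(cx)}{\omega(x)}\Big|\le\frac{|\log c|}i.$$
Letting $i\to\infty$ proves (i), (ii) and $j_n\to\infty$.

Now let $m=\lfloor\log^2n\rfloor$, $j>m$ and $w=(M_j\sqrt n)^{1/j}\ge\omega(1)$. The sequence $i\mapsto M_iw^{-i}$ is log-convex. It is at most $M_3\,\omega(1)^{-3}$ at $i=3$ and at most one at $i=j$. It is therefore at most $C$ at $i=m$, and
$$(M_m\sqrt n)^{1/m}\le(C\sqrt n)^{1/m}w=(1+o(1))\,w$$
uniformly in $j>m$. This proves (iii). ∎

### 5.2 Proof of Lemma 2

By scaling, we may take $\delta=1$, so that $b=\pi/2$. Put $Q(x)=\sum_{i<k}a_ix^{2i+1}$. The operator $\mathcal B$ multiplies $e^{\mathrm i\lambda t}$ by $\mathrm i\sin\lambda$, and hence
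$$\sum_lc_le^{\mathrm i\lambda t_l}=\mathrm i\,Q(\sin\lambda). \tag{12}$$
The triangle inequality in (4) gives $\bar c\le Q(1)$. Setting $\lambda=\pi/2$ in (12) gives the reverse inequality. Since $\sum_ia_i=\pi/2$, the claims about $\bar c$ follow.

Define $\mathcal L\varphi=\varphi(0)-\sum_lc_lt_l\varphi(t_l)$. Differentiating (12) yields
$$\chi(\lambda):=\mathcal L(e^{\mathrm i\lambda\,\cdot})=1-Q'(\sin\lambda)\cos\lambda.$$
The polynomial $Q'$ consists of the first $k$ terms of
$$(1-x^2)^{-1/2}=\sum_{i\ge0}\binom{2i}{i}4^{-i}x^{2i}.$$
These coefficients are positive and decreasing. Therefore $|\chi|\le2$ on $\mathbb R$, and $0\le\chi(\lambda)\le\sin^{2k}\lambda$ for $|\lambda|\le\pi/2$. In particular, $\mathcal L$ annihilates polynomials of degree less than $2k$.

Put $m=j-1\ge2$. Taylor's formula with integral remainder gives $\mathcal L\varphi=\int\kappa\,\varphi^{(m)}$, for a bounded kernel $\kappa$ supported in $[-2k,2k]$. Applying this to exponentials shows that its Fourier transform satisfies $|\hat\kappa(\lambda)|=|\chi(\lambda)|/|\lambda|^m$. We bound it on three ranges.

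For $|\lambda|\le\pi/4$, the inequality $2k-m\ge2m$ gives
$$|\hat\kappa(\lambda)|\le|\sin\lambda|^{2k-m}\le2^{-m}\le b^{-m}.$$

For $|\lambda|=b(1-s)$ with $0\le s\le\frac12$, we have $|\sin\lambda|=\cos(\pi s/2)\le e^{-s^2}$ and $(1-s)^{-1}\le e^{2s}$. Thus
$$|\hat\kappa(\lambda)|\le b^{-m}e^{2ms-2ks^2}\le b^{-m}e^{m^2/(2k)}.$$

On the remaining range,
$$\int_{|\lambda|\ge b}|\hat\kappa|^2\le\frac{8b^{1-2m}}{2m-1}\le\frac{4\pi}3b^{-2m}.$$

Altogether, $\int|\hat\kappa|^2\le\frac{7\pi}3b^{-2m}e^{m^2/k}$. By Cauchy–Schwarz and Plancherel,
$$\Big(\int|\kappa|\Big)^2\le\frac{4k}{2\pi}\int|\hat\kappa|^2\le9k\,b^{-2m}e^{j^2/k}.$$
This proves (5).

For (6), apply (5) to $\varphi(t)=\int_0^1g'(st)\,ds$. Here $t\varphi(t)=g(t)-g(0)$, and $\sum_lc_l=0$. ∎

### 5.3 Proofs of Lemmas 3 and 4

*Lemma 3.* Put $v_i=\sum_lc_l^2/N_{il}$. Then
$$\operatorname{Cov}(z)=\sigma^2S^{-1}\Big(\sum_ip_i^2v_i\,u_iu_i^\top\Big)S^{-1}.$$
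The choice of $N_{il}$ gives $v_i\le\bar c^2/(Np_i)$, which proves the covariance bound.

By (6), $\mathbb Ez=S^{-1}\sum_ip_iu_i\zeta_i$ with $|\zeta_i|\le\zeta$. For any vector $w$, Cauchy–Schwarz gives
$$(w^\top\mathbb Ez)^2\le\zeta^2\sum_ip_i(w^\top S^{-1}u_i)^2=\zeta^2\,w^\top S^{-1}w.\qquad∎$$

*Lemma 4.* The objective in (10) is convex and diverges as $S$ becomes singular. Since $\mathcal S$ is compact, the minimum is attained. The derivative at $S$ in the direction $uu^\top-S$ is
$$\operatorname{tr}(GS^{-1}G^\top)-|GS^{-1}u|^2.$$
Optimality is equivalent to this being nonnegative whenever $\|u\|\le1$. Both statements in (11) follow. ∎

### 5.4 Proof of Proposition 1

Put $c_0=\omega(1)$, so that $M_j\ge c_0^j$, and let $\ell=\sqrt{\log n}$. Suppose the worst-case root mean squared error is at most $n^{-1/2}e^\ell$.

If $\delta\ge2\pi/c_0$, let $\lambda=2\pi/\delta$. The function $(c_0/\lambda)\sin\lambda t$ satisfies Assumption 1, vanishes at all nodes, and has derivative $c_0$ at zero. For large $n$ we must therefore have $\delta<2\pi/c_0$.

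Next take $\lambda=c_0/(8\pi)$ and $w=e^{\mathrm i\lambda\delta}-1$, so that $\lambda\delta/2\le|w|\le1/4$. The functions $\cos(\lambda t+\vartheta)$ satisfy Assumption 1. For a suitable phase $\vartheta$, the bias is
$$\frac1\delta\Big|\sum_{i>k}\frac{(-w)^i}{i}\Big|\ge\frac{2|w|^{k+1}}{3\delta(k+1)}\ge(c_1\delta)^k,$$
where $c_1>0$ depends only on $c_0$. Hence $1/\delta\ge c_1\exp\big((\ell^2/2-\ell)/k\big)$.

Applying the operator to an alternating sequence shows that its absolute weights sum to at least $2^k/(k\delta)$. By Cauchy–Schwarz, the standard deviation is at least $\sigma2^k/(k\delta\sqrt n)$. For some $c_2>0$, we obtain
$$e^\ell\ge c_2\exp\Big(0.6k+\frac{\ell^2/2-\ell}k\Big)\ge c_2\exp\sqrt{1.2\ell^2-2.4\ell}.$$
This fails for large $n$. ∎

### 5.5 Proof of Theorem 1

We first show that only the last gradient estimate matters.

**Lemma 5.** Suppose Assumptions 2 and 3 hold and the third derivatives of $F$ are uniformly bounded. Suppose each gradient estimate in Algorithm 1 has conditional mean squared error at most $Cb^2/N$, with $b$ bounded away from zero. If $z$ is the error of the last estimate, then uniformly in $F$,
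$$\hat\theta_n-\theta^*=-H^{-1}z+\rho,\qquad\mathbb E|\rho|^2=o(b^2/n).$$

*Proof.* By Chebyshev's inequality, each average in Steps 1 and 2 has error above $\eta^3$ with probability at most $\sigma^2\eta$. This is at most $1/4$ for large $n$. By Hoeffding's inequality, each median has error above $\eta^3$ with probability at most $n^{-3}$. Thus all medians are accurate to $\eta^3$, except on an event of probability at most $n^{-2}$.

Some net point has value at most $F(\theta^*)+C\eta^2$. Quadratic growth and Taylor's formula now give, with probability at least $1-n^{-2}$,
$$|\tilde\theta-\theta^*|\le C\eta,\qquad\|\tilde H-H\|_{\mathrm F}\le C\eta. \tag{13}$$
Clipping does not increase the second error, since it is a Frobenius projection onto a convex set containing $H$.

Condition on a pilot satisfying (13). For large $n$, we have $\theta^*\in\Theta_n$. The Hessian on $\Theta_n$ is within $C\sqrt\eta$ of $\tilde H$, so
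$$|\theta-\theta^*-\tilde H^{-1}\nabla F(\theta)|\le C\sqrt\eta\,|\theta-\theta^*|\qquad(\theta\in\Theta_n). \tag{14}$$
Let $\epsilon_s$ be the conditional root mean squared error of $\theta(s)$. Since $\Gamma$ is nonexpansive,
$$\epsilon_s\le C\sqrt\eta\,\epsilon_{s-1}+Cb\sqrt{(\log n)/n}.$$
We have $\epsilon_0\le C\eta$ and $\eta^{J/2}=1/n$. Hence $\epsilon_{J-1}\le Cb\sqrt{(\log n)/n}$.

By (14), the vector $\hat\theta_n-\theta^*+\tilde H^{-1}z$ has conditional second moment at most $C\eta\,b^2(\log n)/n=o(b^2/n)$. If (13) fails, the same vector is bounded, because $\theta(J-1)\in\Theta$ and $\nabla F$ is uniformly bounded on $\Theta$. This event contributes $O(n^{-2})$. Finally,
$$\mathbb E|(\tilde H^{-1}-H^{-1})z|^2\le C(\eta^2+n^{-2})\,b^2/n.\qquad∎$$

*Part (a).* Put $G=AH^{-1}$. Both $G$ and $\tilde G$ range over a compact set of invertible matrices. The matrices $S^{-1}$ selected in Step 3 are therefore uniformly bounded, and Lemma 5 applies by Lemma 3 and (9). Moreover,
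$$\mathbb E[zz^\top\mid\text{pilot}]\preceq(1+o(1))\frac{\sigma^2\omega_n^2}nS^{-1}. \tag{15}$$
On the event (13), $\tilde G-G\to0$ uniformly. Each of $G^\top G$ and $\tilde G^\top\tilde G$ is then at most $1+o(1)$ times the other, so
$$\operatorname{tr}(GS^{-1}G^\top)\le(1+o(1))\,\Phi(\tilde G)\le(1+o(1))\,\Phi(G).$$
Off that event the trace is bounded. Together with (15) and Lemma 5, this proves (a).

*Part (b).* The moment bound follows from (15) and Lemma 5.

For the limit law, Cauchy–Schwarz gives $v_i\ge\bar c^2/(Np_i+2k)$ in the notation of Section 5.3. We have $k\to\infty$, $k/N\to0$ and $N\sim n$. Hence
$$n\operatorname{Cov}(z)/\omega_n^2\to\sigma^2S^{-1},$$
where the covariance is conditional on the past. The centered part of $\sqrt n\,z/\omega_n$ is a sum of i.i.d. noise variables with deterministic coefficients of size $O(n^{-1/2})$. Lindeberg's condition therefore holds. The normalized bias vanishes by (9), and Lemma 5 completes the proof. ∎

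### 5.6 Proof of Theorem 2

**Step 1: an extremal vector field.** Define
$$V(x)=x\,\frac{\sin|x|}{|x|}=x\sum_{i\ge0}\frac{(-1)^i(x^\top x)^i}{(2i+1)!}.$$
This field is entire, its Jacobian at zero is $I$, and $|V|\le1$ on $\mathbb R^d$.

For $z=x+\mathrm iy$,
$$\big(\operatorname{Im}\sqrt{z^\top z}\big)^2=\tfrac12\big(|z^\top z|-\operatorname{Re}z^\top z\big)\le|y|^2.$$
Since $|\sin w/w|\le e^{|\operatorname{Im}w|}$, it follows that
$$|V(z)|\le|z|\,e^{|\operatorname{Im}z|}. \tag{16}$$
For real $h,x,v$, the function $t\mapsto h^\top V(x+tv)$ thus has exponential type at most $|v|$ and is bounded by $|h|$ on $\mathbb R$. Bernstein's inequality gives $|\partial_v^j(h^\top V)|\le|h|\,|v|^j$.

**Step 2: the hard family.** Put $G=AH_0^{-1}$, and let $T$ be given by Lemma 4. Fix $K>0$. For $h\in[-K,K]^d$, define
$$F_h=F_0+\psi_h,\qquad\psi_h(\theta)=n^{-1/2}\,h^\top V\big(b_0T(\theta-\theta_0)\big),$$
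where
$$b_0=\omega\Big(\frac{(1-\gamma)\sqrt n}{K\sqrt d}\Big).$$
Lemma 1 gives $b_0\sim\omega_n$. By Step 1, Banach's theorem and (11), for every $j\ge0$,
$$|\partial_{u_1}\cdots\partial_{u_j}\psi_h|\le n^{-1/2}K\sqrt d\;b_0^{\,j}\,\|u_1\|\cdots\|u_j\|. \tag{17}$$
For $j\ge3$, the coefficient on the right is at most $(1-\gamma)M_j$. Hence $F_h$ satisfies Assumption 1. Since $b_0=n^{o(1)}$, we also have $\psi_h\to0$ in $C^2(\mathbb R^d)$, uniformly in $h$.

We next check Assumption 3. Choose a closed ball in $\Theta$, centered at $\theta_0$, on which the eigenvalues of $\nabla^2F_0$ lie strictly between $\mu$ and $L$. For large $n$, the same holds for $F_h$. A minimizer $\theta_h$ of $F_h$ on $\Theta$ tends to $\theta_0$ uniformly in $h$, so it is a critical point in this ball.

Quadratic growth with constant $\mu$ holds inside the ball by strong convexity. It holds on the rest of $\Theta$ because $\mu'>\mu$ and $F_h\to F_0$ uniformly. Thus $F_h\in\mathcal F_n(F_0,K\sqrt d)$.

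Finally, $\nabla F_h(\theta_0)=n^{-1/2}b_0T^\top h$. Expanding the equation $\nabla F_h(\theta_h)=0$ around $\theta_0$ gives, uniformly in $h$,
$$A(\theta_h-\theta_0)=-\frac{b_0}{\sqrt n}\big(GT^\top h+o(1)\big). \tag{18}$$

**Step 3: the information bound.** Give $h$ the prior density
$$p_0(h)=\prod_{i=1}^d\frac1K\cos^2\Big(\frac{\pi h_i}{2K}\Big),$$
for which $\mathbb E|\nabla\log p_0|^2=d\pi^2/K^2$.

Condition on the internal randomness of the algorithm. Each $x_i$ is then a function of the earlier observations. The joint density of $h$ and the observations is $p_0(h)\prod_iq(y_i-F_h(x_i))$, and its logarithmic gradient in $h$ is
$$\Lambda=\nabla\log p_0(h)-\frac1{\sqrt n}\sum_{i=1}^n\frac{q'(\xi_i)}{q(\xi_i)}\,V\big(b_0T(x_i-\theta_0)\big).$$
Given $h$, the summands are martingale differences. Since $|V|\le1$ everywhere,
$$\mathbb E|\Lambda|^2\le\mathcal I+d\pi^2/K^2,$$
however the measurement points are chosen.

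Let $Z=-\sqrt n\,A(\hat\theta_n-\theta_0)/b_0$. We may assume that $\mathbb E|Z|^2<\infty$. The prior vanishes on the boundary of the cube, so integration by parts in $h$ gives
$$\mathbb E\big[(Z-GT^\top h)^\top\Lambda\big]=\operatorname{tr}(GT^\top)=\Phi(G)^{1/2}.$$
By Cauchy–Schwarz,
$$\mathbb E|Z-GT^\top h|^2\ge\frac{\Phi(G)}{\mathcal I+d\pi^2/K^2}. \tag{19}$$
By (18), the vector $Z-GT^\top h$ differs from $-\sqrt n\,A(\hat\theta_n-\theta_h)/b_0$ by a uniformly vanishing term. The worst-case risk is at least the prior average. Using $b_0\sim\omega_n$ and then letting $K\to\infty$ proves the theorem. ∎

### 5.7 Proof of Corollary 1

Uniformly on $\mathcal F_n(F_0,c)$, quadratic growth gives $\theta^*\to\theta_0$. Also $H\to H_0$, since $F-F_0$ tends to zero uniformly and has bounded third derivatives. Part (a) now follows from Theorems 1(a) and 2. Part (c) follows from (a) and Lemma 1(i).

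For (b), let $\mathcal U$ be the set of matrices satisfying the stated inequality for some $S$. Theorem 1(b) shows that each member of $\mathcal U$ is attainable. The set $\mathcal U$ is closed because $\mathcal S$ is compact. It is convex because matrix inversion is operator convex.

If $\Sigma\notin\mathcal U$, there is therefore a symmetric matrix $B$ with
$$\operatorname{tr}(B\Sigma)<\inf_{\Sigma'\in\mathcal U}\operatorname{tr}(B\Sigma').$$
The set $\mathcal U$ is stable under adding positive semidefinite matrices, so $B\succeq0$. After adding a small multiple of $I$, we may write $B=A^\top A$ with $A$ invertible. The right side then equals $\sigma^2\Phi(AH_0^{-1})$. By Theorem 2, $\Sigma$ is not attainable. ∎

### 5.8 Proof of Theorem 3

*Lower bound.* Repeat Section 5.6 with the Euclidean norm and $F_0=\mu'|\theta|^2/2$, where $\mu<\mu'<L$. Take $A=T=I$ and
$$K=\pi\sigma\sqrt{d\beta},\qquad b_0^{\,\beta}=\frac{M\sqrt n}{K\sqrt d}.$$
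By (17), the $\beta$th derivative of $F_h$ is bounded by $M$. Its Hessian differs from $\mu'I$ by $O(n^{1/\beta-1/2})=o(1)$ everywhere. Hence $F_h\in\mathcal G_\beta$ for large $n$, and (18) holds.

Inequality (19) bounds the risk below by
$$(1-o(1))\,\frac{\beta}{\beta+1}\cdot\frac{\sigma^2d^2b_0^2}{(\mu')^2\,n}.$$
Substitute the value of $b_0$ and let $\mu'\downarrow\mu$.

*Upper bound.* Use Algorithm 1 with $\Theta$ the unit ball and
$$j=\beta,\qquad k=\beta^2,\qquad b^{2\beta}=\frac{25\beta^3M^2n}{\sigma^2d^2}.$$
Then $C_{j,k}\le5\beta$, so $\zeta=C_{j,k}Mb^{1-\beta}$ satisfies $\zeta^2\le\sigma^2d^2b^2/(\beta n)$.

To keep the bias free of $d$, we use random orthonormal frames, as in [13]. For each gradient estimate, let $P$ be uniform on the columns of $m=\lceil\log n\rceil$ fresh, independent, uniformly random orthogonal matrices. Then $S=I/d$, and the noise contributes at most $\sigma^2d^2b^2/N$ to $\mathbb E|z|^2$.

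The bias given the frames is an average of $m$ i.i.d. vectors. By (6), each has length at most $\sqrt d\,\zeta$.

To bound their mean, let $u$ be uniform on the unit sphere and $w$ uniform in the unit ball. The divergence theorem gives $d\,\mathbb E[uF(\theta+tu)]=t\,\mathbb E\nabla F(\theta+tw)$. The mean is therefore
$$\mathbb E\Big[\sum_lc_lt_l\nabla F(\theta+t_lw)\Big]-\nabla F(\theta).$$
Apply (5) to $\varphi(t)=v^\top\nabla F(\theta+tw)$ with $|v|=1$. Banach's theorem gives $|\varphi^{(\beta-1)}|\le M$, so the mean has length at most $\zeta$. Consequently,
$$\mathbb E|z|^2\le\frac{\sigma^2d^2b^2}N+\Big(1+\frac dm\Big)\zeta^2.$$

The Landau–Kolmogorov inequality bounds third derivatives uniformly on $\mathcal G_\beta$. Lemma 5 therefore applies, and the risk is at most
$$(1+o(1))\Big(1+\frac1\beta\Big)\frac{\sigma^2d^2b^2}{\mu^2n}.$$
Substituting the value of $b$ completes the proof. ∎

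### 5.9 Proof of Theorem 4

*Upper bound.* Put $\bar F(\phi)=F(\cos\phi_1,\dots,\cos\phi_d)$. Every real $\phi$ corresponds to a permitted measurement. The function $\bar F$ is holomorphic and bounded by $M$ for $\|\operatorname{Im}\phi\|_\infty<R$. Cauchy's estimate gives Assumption 1 with the $\ell_\infty$ norm and $M_j=Mj!/R^j$. By (3), $\omega_n\sim(\log n)/(2R)$.

Assumption 3 holds for $\bar F$ on the box $\arccos\Theta$, with $\mu$ replaced by $(1-a^2)\mu$. Its Hessian at $\phi^*=\arccos\theta^*$ is $DHD$. The loss $|\cos\phi-\theta^*|^2$ is bounded and is uniformly equivalent to $|D(\phi-\phi^*)|^2$ as $\phi\to\phi^*$. Theorem 1(a) and Remark 3 give the upper bound, because $D(DHD)^{-1}=H^{-1}D^{-1}$.

*Lower bound.* Fix an interior $F_0$, and let $\phi_0=\arccos\theta_0\in(0,\pi)^d$. Let $D_0$ be the corresponding value of $D$, and take $T$ from Lemma 4 for $G=H_0^{-1}D_0^{-1}$. Fix $\varepsilon\in(0,1)$, and put
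$$b_0=\frac{(1-\varepsilon)\log n}{2R},\qquad\lambda=\sqrt{\log n}.$$
Define
$$W(\phi)=\sum_gV\big(b_0T(g\phi-\phi_0)\big)\exp\big(-\lambda(g\phi-\phi_0)^\top(g\phi-\phi_0)\big),$$
where $g$ ranges over the group generated by coordinate sign changes and translations in $2\pi\mathbb Z^d$.

By (16), the series converges locally uniformly on $\mathbb C^d$. Its sum is even and $2\pi$-periodic in each coordinate, so it is an entire function of $\theta=\cos\phi$. For $\|\operatorname{Im}\phi\|_\infty<R$, (11) and (16) give
$$|W(\phi)|\le Cb_0\,e^{b_0R+\lambda dR^2}=n^{(1-\varepsilon)/2+o(1)}.$$
Thus $\psi_h=n^{-1/2}h^\top W$ tends to zero uniformly on $E_R^d$, and hence in $C^2([-1,1]^d)$. As in Section 5.6, $F_0+\psi_h\in\mathcal A$ for all $h\in[-K,K]^d$ and all large $n$.

The points $g^{-1}\phi_0$ are distinct and uniformly separated. Since $\lambda\to\infty$, we have $|W|\le1+o(1)$ uniformly on $\mathbb R^d$, and the Jacobian of $W$ at $\phi_0$ is $b_0(T+o(1))$. It follows that
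$$\theta_h-\theta_0=\frac{b_0}{\sqrt n}\big(GT^\top h+o(1)\big).$$
Step 3 of Section 5.6 now applies, with $Z=\sqrt n(\hat\theta_n-\theta_0)/b_0$ and with $\mathcal I$ replaced by $(1+o(1))\sigma^{-2}$. Letting $K\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

## 6 The Rastrigin example

The experiments in [8] use the objective
$$F(\theta)=10d+\sum_{i=1}^d\big(\theta_i^2-10\cos2\pi\theta_i\big).$$
Under i.i.d. $N(0,\sigma^2)$ noise, our results give its asymptotic error in closed form.

Assumption 3 holds with $\theta^*=0$ and $H=(2+40\pi^2)I$. For $j\ge3$,
$$|\partial_u^jF|\le10d\,(2\pi)^j\|u\|_\infty^j.$$
Hence $F$ is interior to the $\ell_\infty$ class with $M_j=20d(2\pi)^j$, $\mu=1$, $L=400$ and any box $\Theta$ around the origin. For this class $\omega_n\to2\pi$, and symmetric Bernoulli perturbations are optimal. Theorem 1(b) gives
$$n\,\mathbb E|\hat\theta_n-\theta^*|^2\longrightarrow\frac{4\pi^2\sigma^2d}{(2+40\pi^2)^2}.$$
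By Theorem 2, no algorithm has a smaller local minimax constant in this class. The perturbation size $\delta$ in (8) tends to $1/4$, and the bias disappears through the growth of the order alone.

## 7 Conclusions

We determined the exact asymptotic cost of locating a nondegenerate minimizer of an infinitely smooth objective from noisy values. The derivative bounds enter through the single number $\omega_n$. The norm and the Hessian enter through an optimal design problem. A random direction Newton algorithm built from balanced differences attains the bound.

The results are asymptotic in a fixed dimension, and the algorithm needs the norm and the sequence $(M_j)$. At a fixed finite order, Theorem 3 still leaves a gap between the two constants. Closing this gap, and finding the budget at which the asymptotic formula becomes accurate in high dimension, remain open.

## References

1. H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
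2. B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
3. J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. *Ann. Math. Statist.* 23, 1952.
4. J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 37, 1992.
5. Prashanth L. A., S. Bhatnagar, M. Fu and S. Marcus. Adaptive system optimization using random directions stochastic approximation. *IEEE Trans. Automat. Control* 62, 2017.
6. V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38, 1967.
7. S. Pachal, S. Bhatnagar and Prashanth L. A. Generalized simultaneous perturbation-based gradient search with reduced estimator bias. *IEEE Trans. Automat. Control*, 2025.
8. S. Pachal, Prashanth L. A., S. Bhatnagar and A. Achar. Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893, 2026.
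9. H. Chen. Lower rate of convergence for locating a maximum of a function. *Ann. Statist.* 16, 1988.
10. B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.* 26, 1990.
11. A. Akhavan, E. Chzhen, M. Pontil and A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159, 2023.
12. H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.
13. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.
14. F. Bach and V. Perchet. Highly-smooth zero-th order online optimization. *COLT*, 2016.
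15. Q. Yu, Y. Wang, B. Huang, Q. Lei and J. D. Lee. Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. *NeurIPS*, 2023.
16. M. Hong, J. D. Lee and Q. Yu. Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429, 2026.
17. V. Fabian. On the choice of design in stochastic approximation methods. *Ann. Math. Statist.* 39, 1968.
18. P. Sadegh and J. C. Spall. Optimal random perturbations for stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* 43, 1998.
19. Y. K. Golubev, B. Y. Levit and A. B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli* 2, 1996.
20. O. V. Lepski and B. Y. Levit. Adaptive minimax estimation of infinitely differentiable functions. *Math. Methods Statist.* 7, 1998.
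21. R. P. Boas. *Entire Functions.* Academic Press, 1954.
22. S. B. Stechkin. Best approximation of linear operators. *Math. Notes* 1, 1967.
23. D. O. Theis. "Proper" shift rules for derivatives of perturbed-parametric quantum evolutions. *Quantum* 7, 2023.
24. A. I. Kamzolov. On Riesz's interpolational formula and Bernshtein's inequality for functions on homogeneous spaces. *Math. Notes* 15, 1974.
25. J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* 2, 1974.
26. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
27. S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 1938.
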